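Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON A SHORT PROOF OF THE CONVERGENCE OF STEEPEST DESCENT FOR POSITIVE-DEFINITE QUADRATIC FUNCTIONALS

This note gives a short proof of Kantorovich's theorem [1]. If the quadratic part of a functional lies between $\alpha$ and $\beta$ times the square of the norm, where $0<\alpha\le\beta$, then each step of steepest descent multiplies the excess of the functional over its minimum by at most $\rho^2$, where

$$\rho=\frac{\beta-\alpha}{\beta+\alpha}.$$

In [1] the factor $1-\alpha/\beta$ is derived for equations in Hilbert space, and the sharp factor $\rho^2\le 1-\alpha/\beta$ is announced for integral equations. We obtain the sharp factor in general, by two substitutions in one linear identity. The argument uses no eigenvectors, operator norms or completeness, and neither Kantorovich's inequality nor Schwarz's.

We first give it in general form. Let $H$ and $T$ be symmetric bilinear forms on a real linear space $L$, such that

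$$0<\alpha T(w,w)\le H(w,w)\le\beta T(w,w)\qquad(w\ne0). \tag{1}$$

Let $I(f)=H(f,f)-2l(f)$, with $l$ linear. Suppose that there is a solution $\bar f\in L$, and that every $f\in L$ has a gradient $g\in L$. This means that for all $w\in L$

$$H(\bar f,w)=l(w),\qquad T(g,w)=H(f,w)-l(w). \tag{2}$$

Then $I(f)-I(\bar f)=H(f-\bar f,f-\bar f)$. A step of the method leads from $f_0$, with gradient $g$, to the point $f_1$ at which $I(f_0+\varepsilon g)$ is least. Put $e=f_0-\bar f$, so that $H(e,w)=T(g,w)$ for all $w$. If $\alpha=\beta$, then $g=\alpha e$ and $f_1=\bar f$. So let $\alpha<\beta$.

The idea is to treat the error as if it were the sum of two eigenvectors, belonging to $\alpha$ and to $\beta$. Define $u,v\in L$ by

$$e=u+v,\qquad g=\alpha u+\beta v, \tag{3}$$

which is possible since $\alpha\ne\beta$. The identity $H(e,w)=T(g,w)$ now reads

$$(H-\alpha T)(u,w)=(\beta T-H)(v,w).$$

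By (1), the right side is non-negative for $w=v$, and the left side is non-negative for $w=u$. Hence

$$\alpha T(u,v)\le H(u,v)\le\beta T(u,v). \tag{4}$$

The outer members show that $T(u,v)\ge0$, and therefore $H(u,v)\ge0$. For $\tau=2/(\alpha+\beta)$ we have $e-\tau g=\rho(u-v)$ by (3). Since $I(f_1)\le I(f_0-\tau g)$,

$$I(f_1)-I(\bar f)\le\rho^2H(u-v,u-v)\le\rho^2H(u+v,u+v)=\rho^2\,[I(f_0)-I(\bar f)].$$

This is the whole proof. Repeating the step and using (1), we have the result.

**Theorem.** *Under conditions (1) and (2), the approximations of steepest descent from any $f_0\in L$ satisfy*

$$I(f_{n+1})-I(\bar f)\le\rho^2\,[I(f_n)-I(\bar f)],\qquad T(f_n-\bar f,f_n-\bar f)\le\frac{\rho^{2n}}{\alpha}\,[I(f_0)-I(\bar f)]. \tag{5}$$

The usual example shows that $\rho^2$ cannot be lowered. In the Euclidean plane take $I(w)=\alpha w_1^2+\beta w_2^2$ and $f_0=(1/\alpha,1/\beta)$. Then $f_1=\rho\,(1/\alpha,-1/\beta)$, and $I(f_1)=\rho^2I(f_0)$.

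For the problems treated in [1] it remains only to check (1) and (2).

**1. Linear Systems and Least Squares.** Let $A\ne0$ be a real matrix, possibly rectangular or singular, and let $|AX-B|^2$ be minimized from the initial vector $X_0$. Every gradient $A^*(AX-B)$ lies in the range $L$ of $A^*$, so we may take $f=X-X_0\in L$ as the unknown. Let $T$ be the Euclidean product and $H(f,w)=(Af,Aw)$. As $A$ is one-to-one on the finite-dimensional space $L$, conditions (1) and (2) hold, with $\alpha$ and $\beta$ the extreme values of $|Aw|^2$ on the unit sphere of $L$.

Since $L$ is the orthogonal complement of the kernel of $A$, the vector $X_0+\bar f$ is the least-squares solution nearest to $X_0$. The approximations converge to it at the rate (5), whether the system has one solution, many or none.

**2. Integral Equations with Symmetric Kernel.** Consider $\varphi-\lambda K\varphi=h$ in $L=L^2(a,b)$, where the kernel of $K$ is real, symmetric and square-integrable, with characteristic values $\lambda_k$. Take for $T$ the scalar product, and put $H(\varphi,w)=(\varphi-\lambda K\varphi,w)$. By the Hilbert–Schmidt expansion, (1) holds if

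$$0<\alpha\le1-\lambda/\lambda_k\le\beta\quad\text{for all }k,\qquad \alpha\le1\le\beta.$$

Condition (2) is a special case of section 4 below. Thus (5) holds, and the approximations converge in the mean.

The requirement $\alpha\le1\le\beta$ is automatic when there are infinitely many $\lambda_k$. For degenerate kernels it is left tacit in [1], but it cannot be dropped: a kernel of rank one would otherwise give $\rho=0$.

**3. Boundary Problems for Differential Equations.** Consider $(py')'-qy=F$, $y(a)=y(b)=0$, with $F$ square-integrable, $0<p_{\min}\le p\le p_{\max}$ and $0\le q\le q_{\max}$. On the Sobolev space $L=W_0^{1,2}(a,b)$ put

$$T(y,z)=\int_a^b y'z'\,dx,\qquad H(y,z)=\int_a^b(py'z'+qyz)\,dx.$$

Wirtinger's inequality gives (1) with $\alpha=p_{\min}$ and $\beta=p_{\max}+(b-a)^2q_{\max}/\pi^2$. Riesz's representation theorem gives (2).

The Dirichlet problem for $(aU_x)_x+(bU_y)_y-cU=F$ in a bounded domain $D$ is similar. Suppose that $0<m\le a,b\le M$, that $0\le c\le c_{\max}$, that $F\in L^2(D)$, and that the initial approximation lies in $W^{1,2}(D)$ and has the required boundary values. The unknown is the correction to it, in $L=W_0^{1,2}(D)$, and $T$ is the Dirichlet integral. Then $\alpha=m$ and $\beta=M+c_{\max}/\mu$, where $\mu$ is the first Dirichlet eigenvalue of $-\Delta$ in $D$. In both problems (5) gives convergence to the weak solution.

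**4. Operator Equations in Hilbert Space.** This is the general case of [1]. Let $H$ and $T$ be self-adjoint, possibly unbounded, operators with a common domain $R_1$ in a Hilbert space $R$. Suppose that $T$ maps $R_1$ onto $R$ and that

$$0<\alpha(Tw,w)\le(Hw,w)\le\beta(Tw,w)\qquad(0\ne w\in R_1).$$

To solve $Hf=\varphi$ we take $L=R_1$, the forms $(Hf,w)$ and $(Tf,w)$, and $l(w)=(\varphi,w)$. If $R$ is complex we use their real parts. The gradient is $g=T^{-1}(Hf-\varphi)\in R_1$.

The solution, which is taken as given in [1], exists for a standard reason. The operator $T^{-1}$ is symmetric and everywhere defined, hence bounded. So

$$\|w\|^4=(Tw,T^{-1}w)^2\le(Tw,w)(w,T^{-1}w)\le\|T^{-1}\|\,\|w\|^2\,(Tw,w).$$

Thus the self-adjoint operator $H$ has a positive lower bound. Its range is therefore closed and dense, that is, all of $R$.

Consequently, *for every $\varphi\in R$ and $f_0\in R_1$ the estimates (5) hold, and $f_n$ tends to the solution of $Hf=\varphi$ in the norm $(Tw,w)^{1/2}$, with error $O(\rho^n)$.*

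**5. Non-quadratic Functionals.** The splitting (3) also gives a direct proof of the extension due to de Klerk, Glineur and Taylor [2]. Nothing above depends on this section.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the product $T$ and its norm. Let $I$ be a real functional on $L$ such that $I-\alpha\|\cdot\|^2$ and $\beta\|\cdot\|^2-I$ are convex, where $0<\alpha<\beta$. Suppose that $I$ has a gradient $g$ at $f_0$: the derivative of $I(f_0+\varepsilon w)$ at $\varepsilon=0$ is $2\langle g,w\rangle$ for every $w$. We claim that for every $f^*\in L$

$$I(f_0-\tau g)-I(f^*)\le\rho^2\,[I(f_0)-I(f^*)]. \tag{6}$$

After a translation and the addition of a constant, we may suppose that $f^*=0$ and $I(0)=0$. After multiplying $I$ by $\tau$, we may suppose that $\alpha=1-\rho$, $\beta=1+\rho$ and $\tau=1$. Write $f_0=u+v$ and $g=\alpha u+\beta v$, so that $f_0-g=\rho(u-v)$.

Consider the parallelogram with vertices $f_0,\ u-\rho v,\ -\rho v,\ v$. Its second side contains $f_0-g=\rho(u-\rho v)+\alpha(-\rho v)$. Its third side contains $0=\beta^{-1}(-\rho v)+\rho\beta^{-1}v$. Apply the convexity of $\beta\|\cdot\|^2-I$ along the first and third sides, and that of $I-\alpha\|\cdot\|^2$ along the second and fourth. On the two sides that meet at $f_0$, use the tangent at $f_0$. This gives

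$$\begin{aligned}
I(u-\rho v)&\le I(f_0)-2\beta\langle g,v\rangle+\beta^3\|v\|^2,\\
I(f_0-g)&\le\rho I(u-\rho v)+\alpha I(-\rho v)-\rho\alpha^2\|u\|^2,\\
I(-\rho v)+\rho I(v)&\le\rho\beta^2\|v\|^2,\\
-I(v)&\le-I(f_0)+2\langle g,u\rangle-\alpha\|u\|^2.
\end{aligned}$$

Add these with the weights $\rho,\ 1,\ \alpha,\ \alpha\rho$. The values at the three auxiliary vertices cancel, and since $\alpha+\beta=2$ there remains

$$I(f_0-g)\le\rho^2I(f_0)+2\rho\,\big[\langle g,\alpha u-\beta v\rangle-\alpha^2\|u\|^2+\beta^2\|v\|^2\big].$$

The bracket vanishes because $g=\alpha u+\beta v$. This proves (6), and the same bound follows for the best step along $g$.

We close with the relation to earlier work. The sharp quadratic estimate is usually proved in one of two ways. The first goes through Kantorovich's inequality [3], which has short proofs of its own, such as [4]. One may use instead the equivalent inequality of Wielandt, proved for two arbitrary scalar products in [5] by diagonalizing them in a plane.

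The second way, the shortest previously known to us, compares the best step with the step $\tau$ and bounds the norm of $1-\tau T^{-1}H$ (see [6], Ch. XV). That bound rests on an expansion in eigenvectors. In infinite dimension it rests on the formula for the norm of a self-adjoint operator, together with a passage from the product $T$ to the product $H$. We have borrowed the comparison step $\tau$ from this proof. The simplification is that (3) and (4) replace all of its operator theory.

The inequality $T(u,v)\ge0$ is itself known. It is of the kind used by Diaz and Metcalf [7], and it is the quadratic case of Theorem 2.1.12 in [8]. Our derivation of it is akin to the identity $A-A^2=A(1-A)A+(1-A)A(1-A)$ used in [9]. The theorem needs $H(u,v)\ge0$, and the point of (4) is that the same two substitutions give this too. We have not met that argument elsewhere.

The estimate (6) belongs to [2], where it is proved in finite dimension, with $f^*$ the minimum point, by a computer-found combination of interpolation inequalities. The recent simplification [10] uses three such inequalities and one residual square. Section 5 needs neither interpolation inequalities nor a residual square.

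## REFERENCES

[1] L. V. Kantorovitch, C. R. (Doklady) Acad. Sci. URSS, **48**, No. 7, 455–460 (1945).

[2] E. de Klerk, F. Glineur and A. B. Taylor, Optim. Lett., **11**, 1185–1199 (1st version 2016, arXiv:1606.09365; published 2017).

[3] L. V. Kantorovich, Uspekhi Mat. Nauk, **3**, No. 6, 89–185 (1948).

[4] M. Newman, J. Res. Nat. Bur. Standards, **64B**, 33–34 (1960).

[5] M. Lin and G. Sinnamon, The generalized Wielandt inequality in inner product spaces, arXiv:1201.6294 (2012).

[6] L. V. Kantorovich and G. P. Akilov, Functional Analysis, 2nd ed., Oxford, 1982.

[7] J. B. Diaz and F. T. Metcalf, Bull. Amer. Math. Soc., **69**, 415–418 (1963).

[8] Yu. Nesterov, Introductory Lectures on Convex Optimization, Boston, 2004.

[9] F. Riesz and B. Sz.-Nagy, Functional Analysis, New York, 1955.

[10] D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut and A. Taylor, Finding simple proofs for first-order optimization, arXiv:2607.08753 (2026).
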